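# A Short Proof of the Representation Theorem for Symbolic Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang and Sandilya showed that, under five postulates, preference in a world described by symbolic probability (SP) is represented by a utility whose values are pairs of supports. We give a simpler proof. The known argument rewrites an act stage by stage and builds a new canonical act at each stage. We write down one canonical act in advance and observe that every part of the given act is conditionally equivalent to it. The utility of the act is then the pair of supports of two fixed events, and the expected utility formula is the law of total support for those events. Uniformity, which previously had a proof of its own, is read off from the formula.

## 1 Introduction

Darwiche and Ginsberg [5] introduced SP as a calculus in which events receive partially ordered symbolic supports. Giang and Sandilya [6] supplied a decision theory for it. Their representation theorem has three parts:

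- Preference depends on events only through their supports (their Theorem 1, *uniformity*).
- An act on the horse variable, of any depth, is equivalent to a *canonical* act, which pays only the best, neutral and worst prizes (their Theorem 2).
- Such acts are ranked by a *binary* utility that has the form of an expectation (their Corollary 1 and eqs. 7 and 8).

Our aim is to prove all three parts from the same postulates with less work. The idea is to let the world that selects a prize also settle the gamble that the prize is worth. This defines a canonical act without reference to the stages of the original act or to any conditioning event, so the same canonical act serves at every stage. In numerical probability, reading utility as the probability of an event is a known device; see Cooper [4] and Castagnoli and LiCalzi [2].

Section 2 recalls the rules of SP that we need. Section 3 contains the postulates and the proof. Section 4 compares the proof with earlier ones and checks that no generality has been lost.

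A word on notation. Capitals $A,B,C,E,F$ are events, that is, subsets of the set of worlds $\Omega$. Letters $a,b,c$ are acts and $x$ is a prize. The best, neutral and worst prizes are $\sharp,\natural,\flat$. Preference and equivalence given $A$ are written $\triangleright_A$ and $\bowtie_A$.

## 2 Symbolic probability

A support function $\Phi$ maps events to a set $\mathcal S$, with $\Phi(\emptyset)=\bot$ and $\Phi(\Omega)=\top$. The set $\mathcal S$ carries a partial sum $\oplus$, a partial product $\otimes$ called unscaling, and the partial order $\geq_\oplus$ induced by the sum. Accepting $C$ turns $\Phi$ into a support function $\Phi_C$, with $\Phi_\Omega=\Phi$. We use three basic rules of the calculus [5, 6].

(S1) $\Phi_C(E)=\Phi_C(C\cap E)$.

(S2) $\Phi_C(E\cup F)=\Phi_C(E)\oplus\Phi_C(F)$ if $E\cap F=\emptyset$.

(S3) $\Phi_C(A\cap E)=\Phi_C(A)\otimes\Phi_A(E)$ if $A\subseteq C$.

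The first says that conditioning discards the worlds outside $C$. The other two are the defining equations of $\oplus$ and $\otimes$ in the belief state $\Phi_C$. For a finite partition $(A_i)$ of $C$ they give the *law of total support*:

$$\Phi_C(E)=\bigoplus_i\Phi_C(A_i\cap E)=\bigoplus_i\big(\Phi_C(A_i)\otimes\Phi_{A_i}(E)\big).\tag{1}$$

Every partial sum is defined, being the support of a disjoint union. A cell of support $\bot$ contributes $\bot$, since its subsets also have support $\bot$. We read its term in this way whether or not $\Phi_{A_i}$ is defined.

## 3 Decision making with one canonical act

We work in the setting of [6], whose two-variable design goes back to Anscombe and Aumann [1]. A world consists of the values of a *horse* variable $\mathcal H$ and a *roulette* variable $\mathcal R$. An $\mathcal H$-event depends only on the first, and an $\mathcal R$-event only on the second. The variables are independent: $\Phi_A(E)=\Phi(E)$ for an $\mathcal H$-event $A$ and an $\mathcal R$-event $E$.

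An *act* is a prize or a tuple $\langle A_i{:}a_i\rangle_i$, where $(A_i)$ is a finite partition and the $a_i$ are acts already formed. It is thus a finite tree with prizes at the leaves. We write $a(\omega)$ for the prize to which the world $\omega$ leads. An *$\mathcal H$-act* uses only $\mathcal H$-events. A *canonical* act has the form $\langle G{:}\sharp,N{:}\natural,L{:}\flat\rangle$, so it is simply a function from worlds to $\{\sharp,\natural,\flat\}$.

There is a relation $\triangleright_A$ for each non-empty $\mathcal H$-event $A$, and $\bowtie_A$ is its symmetric part. As in [6], acts compared given $A$ are conditionalized on $A$: their events are intersected with $A$, and empty branches play no role.

Let $\mathcal U_A$ be the set of pairs $\langle\Phi_A(G),\Phi_A(L)\rangle$ with $G\cap L=\emptyset$. Pairs are added and multiplied by supports componentwise. They are ordered by

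$$\langle\alpha,\beta\rangle\geq_{\mathcal U}\langle\alpha',\beta'\rangle\quad\text{iff}\quad\alpha\geq_\oplus\alpha'\ \text{ and }\ \beta'\geq_\oplus\beta.$$

The postulates of [6] are the following.

**D1** Each $\triangleright_A$ is reflexive and transitive.

**D2** If $(A_i)$ partitions $A$ and $a_i=\langle B_{ij}{:}x_j\rangle_j$, then $\langle A_i{:}a_i\rangle_i\bowtie_A\langle\,\bigcup_i(A_i\cap B_{ij}):x_j\rangle_j$.

**D3** Each prize $x$ has a canonical act $c_x=\langle G_x{:}\sharp,N_x{:}\natural,L_x{:}\flat\rangle$, made of $\mathcal R$-events, such that $x\bowtie_A c_x$ for every non-empty $\mathcal H$-event $A$.

**D4** If $(A_i)$ partitions $A$ and $a_i\bowtie_{A_i}b_i$ for all $i$, then $\langle A_i{:}a_i\rangle_i\bowtie_A\langle A_i{:}b_i\rangle_i$.

**D5** $\langle G{:}\sharp,N{:}\natural,L{:}\flat\rangle\triangleright_A\langle G'{:}\sharp,N'{:}\natural,L'{:}\flat\rangle$ iff $\langle\Phi_A(G),\Phi_A(L)\rangle\geq_{\mathcal U}\langle\Phi_A(G'),\Phi_A(L')\rangle$.

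Following [6], we take $G_\sharp=N_\natural=L_\flat=\Omega$. We assume D1–D5 for the rest of this section, and $C$ denotes any $\mathcal H$-event on which we can condition.

The proof rests on one definition. To an act $a$ we attach the canonical act

$$\hat a(\omega)\stackrel{\text{def}}{=}c_{a(\omega)}(\omega).\tag{2}$$

Let $G_a$ and $L_a$ be the events on which $\hat a$ pays $\sharp$ and $\flat$. The *binary utility* of $a$ given $C$ is

$$u_C(a)\stackrel{\text{def}}{=}\langle\Phi_C(G_a),\Phi_C(L_a)\rangle\in\mathcal U_C.\tag{3}$$

For a canonical act $c$ we have $\hat c=c$. For a prize $x$ we have $\hat x=c_x$, so by independence $u_C(x)=\langle\Phi(G_x),\Phi(L_x)\rangle$ for every $C$. We call this pair $u(x)$.

**Theorem 1** *Every $\mathcal H$-act $a$ satisfies $a\bowtie_C\hat a$.*

**Proof:** Each node of the tree $a$ has a subact $b$ and an $\mathcal H$-event $B$, the set of worlds in $C$ that reach the node. Ignore nodes with $B=\emptyset$. We show that $b\bowtie_B\hat a$ at every node, working from the leaves to the root.

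At a leaf, $b$ is a prize $x$. Then $\hat a=c_x$ on $B$, and the claim is D3.

At an inner node, the events $B_i$ of the children partition $B$, and each child is equivalent to $\hat a$ given its event. Hence

$$b\ \bowtie_B\ \langle B_i{:}\hat a\rangle_i\ \bowtie_B\ \hat a$$

by D4 and D2, and D1 gives the claim. At the root, $b=a$ and $B=C$. ∎

**Theorem 2** *If each of $a,b$ is an $\mathcal H$-act or a canonical act, then*

$$a\triangleright_C b\quad\text{iff}\quad u_C(a)\geq_{\mathcal U}u_C(b).\tag{4}$$

*If $a=\langle A_i{:}a_i\rangle_i$ for an $\mathcal H$-partition $(A_i)$ of $C$, then*

$$u_C(a)=\bigoplus_i\big(\Phi_C(A_i)\otimes u_{A_i}(a_i)\big).\tag{5}$$

**Proof:** By Theorem 1 and D1, $a\triangleright_C b$ iff $\hat a\triangleright_C\hat b$. So eq. 4 is D5. On $A_i$ we have $\hat a=\hat a_i$, and hence $u_{A_i}(a)=u_{A_i}(a_i)$ by S1. So eq. 5 is eq. 1 with $E=G_a$ and $E=L_a$. ∎

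**Corollary 1** *For an $\mathcal H$-partition $(A_i)$ of $C$ and prizes $x_i$,*

$$u_C(\langle A_i{:}x_i\rangle_i)=\bigoplus_i\big(\Phi_C(A_i)\otimes u(x_i)\big).\tag{6}$$

*If $(B_i)$ is another $\mathcal H$-partition of $C$ with $\Phi_C(B_i)=\Phi_C(A_i)$ for all $i$, then $\langle A_i{:}x_i\rangle_i\bowtie_C\langle B_i{:}x_i\rangle_i$.*

**Proof:** Take $a_i=x_i$ in eq. 5 to get eq. 6. The two acts therefore have the same utility, and eq. 4 applies. ∎

This completes the representation theorem. Our Theorem 1 gives Theorem 2 of [6], with the canonical act made explicit. Eqs. 4 and 6 give Corollary 1 of [6] and its utility representation. The last assertion of our corollary is Theorem 1 of [6]. Eq. 6 also holds for a canonical act with its own partition $(G,N,L)$, because $u(\sharp),u(\natural),u(\flat)$ are $\langle\top,\bot\rangle,\langle\bot,\bot\rangle,\langle\bot,\top\rangle$.

As an illustration, let $\mathcal H$ be the color of a ball drawn from the Ellsberg urn used in [6], and let $\mathcal R$ be a die. Suppose that $x$ is worth a gamble paying $\sharp$ on an even roll and $\natural$ otherwise. Consider the two-stage act

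$$a=\big\langle \text{Red}{:}x,\ \overline{\text{Red}}{:}\langle\text{White}{:}\sharp,\ \overline{\text{White}}{:}\flat\rangle\big\rangle.$$

Eq. 2 gives $G_a=(\text{Red}\cap\text{Even})\cup\text{White}$ and $L_a=\text{Black}$ directly. Thus

$$u_\Omega(a)=\big\langle(\Phi(\text{Red})\otimes\Phi(\text{Even}))\oplus\Phi(\text{White}),\ \Phi(\text{Black})\big\rangle.$$

## 4 Related works

The only earlier proof of the full theorem that we know is the one in [6]. It follows the method of Luce and Raiffa [8], which Giang and Shenoy [7] had applied to possibility theory: substitute canonical acts for the branches, then collapse the compound act. In [6] this is carried out on two acts to obtain uniformity. Uniformity allows acts to be grouped into lotteries. Substitution and collapse are then repeated inside an induction that builds a new triple of events at every node, and the utility formula is stated for lotteries.

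That proof is already elementary, and $\hat a$ is the act with which its recursion would end. Naming this act at the start saves three things.

1. *The recursive construction.* An induction over the tree remains, but it constructs nothing. D2 is used only when all branches carry the same act, so different gambles are never merged.
2. *The separate proof of uniformity.* It disappears together with the passage to lotteries.
3. *The algebra of utilities.* Utility is defined at every depth by eq. 3, without sums or products. That it is well defined, lies in $\mathcal U_C$ and does not depend on how an act is divided into stages is visible from the definition.

Weng [10, Theorem 1] sketches a short proof of a related result for semiring-valued lotteries, again by substitution and collapse. He assumes that comparing acts amounts to comparing their lotteries, which is uniformity. He also identifies compound lotteries with their reductions and takes $\oplus$ and $\otimes$ to be defined everywhere. His argument therefore assumes part of what has to be proved here.

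Two ideas in our proof are borrowed from numerical decision theory. The first is that utility can be read as the probability of an event. Cooper [4] replaces the value node of an influence diagram by a binary chance node, so that expected utility becomes a conditional probability. Castagnoli and LiCalzi [2, 3] read it as the probability of beating a random benchmark. Our $G_a$ and $L_a$ play this role, and they are found inside the given space $\Omega$. The second is Savage's sure-thing principle [9]. Our step at an inner node is an instance of it: an act that is equivalent to $c$ in each of several exhaustive cases is equivalent to $c$.

Finally, two passages of [6] might suggest a stronger statement than ours. Its utility is written as a function on all acts, although its theorems concern $\mathcal H$-acts. Also, its displayed D3 could be read as letting $c_x$ vary with $A$, although its text and its proof of uniformity keep $c_x$ fixed. Both stronger statements are false.

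To see this, let $\Omega=\{1,2\}^2$ carry the uniform probability, with horse events $H_1,H_2$ and roulette events $R_1,R_2$. Let the prizes be $\sharp,\natural,\flat,x$. For an event $E$, let $a^E$ be the canonical act that pays as $a$ does, except that $x$ becomes $\sharp$ inside $E$ and $\natural$ outside. Define $a\triangleright^E_A b$ by applying the criterion of D5 to $a^E$ and $b^E$. These relations satisfy D1 and D5 by construction. They satisfy D2 because its two sides pay the same prize in each world of $A$, and D4 by eq. 1.

*The theorem does not extend to all acts.* The intersection of $\triangleright^{R_1}$ and $\triangleright^{R_2}$ inherits these four postulates. It also satisfies D3, with $c_x=\langle R_1{:}\sharp,R_2{:}\natural\rangle$. Given $\Omega$, the act $\langle R_1{:}x,R_2{:}\natural\rangle$ receives the pair $\langle\frac12,0\rangle$ under the first relation and $\langle0,0\rangle$ under the second. It is therefore equivalent to no canonical act. The canonical acts already form as many equivalence classes as the finite set $\mathcal U_\Omega$ has elements. So no function into $\mathcal U_\Omega$ represents this preference on all acts.

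*The act $c_x$ cannot be allowed to vary with $A$.* Under $\triangleright^{H_1}$, the prize $x$ is equivalent to $\sharp$ given $H_1$, to $\natural$ given $H_2$, and to $\langle R_1{:}\sharp,R_2{:}\natural\rangle$ given $\Omega$. So the weaker form of D3 holds. But $\langle H_1{:}x,H_2{:}\natural\rangle$ is strictly preferred to $\langle H_2{:}x,H_1{:}\natural\rangle$, and uniformity fails. The reduction to a canonical act does survive the weakening, with the same proof: on the event $B$ of each leaf $x$, define $\hat a$ by the gamble that D3 supplies for $x$ given $B$.

## 5 Conclusion

The representation theorem for SP follows from attaching the canonical act $\hat a(\omega)=c_{a(\omega)}(\omega)$ to each $\mathcal H$-act $a$. Equivalence to this one act holds at the leaves by D3 and passes to the root by the sure-thing principle. The conditional utilities of $a$ are then the conditional supports of two fixed events. The expectation formula and uniformity follow from the law of total support.
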